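# Levin-Optimal Direct Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** No algorithm beats Levin's universal search by more than a constant factor. Its counterpart for reinforcement learning, the Optimal Direct Policy Search of Glasmachers and Schmidhuber, comes only with a convergence guarantee. Here we prove constant-factor optimality for policy search. Consider an agent with $A$ actions and discount factor $\gamma$ in an arbitrary, possibly incomputable environment without resets. Its *price* for length $k$ is the asymptotic coefficient of $\sqrt T$ in its worst-case regret against programs of length $k$. We construct a computable, model-free agent whose price is at most a constant times that of any other computable agent, for all $k$ at once. This price has order $k$ if $A\gamma<1$, order $k^2\,2^{K'(\lceil\log_2k\rceil)}$ if $A\gamma=1$, and order $(A\gamma)^k\,2^{K'(k)}$ if $A\gamma>1$. Here $K'$ is prefix complexity relative to the halting problem. The proof rests on a Kraft inequality that characterizes the prices attainable by all agents, computable or not.

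## 1 Introduction

Universal methods compete with all programs, and pay a factor that depends on the length $k$ of the competing program. In Solomonoff's sequence prediction this factor is linear in $k$ [19]. In Levin's search it is exponential in $k$ [15]. Both methods are optimal up to a constant among their effective competitors.

Universal reinforcement learning (RL) agents come in three kinds. Model-based agents such as AIXI [9] enumerate environments, and some of them are asymptotically optimal in countable environment classes [12,14]. However, AIXI has no invariance theorem, and its performance can depend drastically on the reference machine [13]. Value-based agents enumerate predictors of the return. The recent agent AIQI is asymptotically $\varepsilon$-optimal under a grain of truth assumption [10].

Agents of the third kind enumerate policies, so they need no computable model of the world. Optimal Direct Policy Search (ODPS) [8] approaches the performance of the best computable policies in finite episodic partially observable Markov decision processes (POMDPs). Expert algorithms handle arbitrary reactive environments by giving control to one policy for a block of steps [6]. In this way Poland and Hutter [18] obtain excess loss $O(w^{-22}+T^{9/10}\ln(1/w))$ against a program of prior weight $w$. None of these results says how much a universal agent *must* pay for a program, or whether a best such agent exists.

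This paper answers both questions. We determine which dependences on program length are compatible with regret of order $\sqrt T$. The answer is linear, as for Solomonoff, when $A\gamma<1$. It is exponential when $A\gamma>1$, with a base that approaches Levin's as $\gamma\to1$. We then show that one computable direct policy search is optimal up to a constant among *all* computable agents, including model-based and self-improving ones.

The closest earlier trade-off results concern problems without dynamics: Lattimore's regret frontier for finite-armed bandits [11], and the frontier of Marinov and Zimmert for nested contextual bandit classes [17]. Our case $A\gamma<1$ is a discounted counterpart of the latter. The main contributions are the two other cases and the existence of an optimal computable agent.

## 2 Reinforcement Learning in General Environments

At time $t=1,2,\dots$ the agent takes an action $a_t\in\mathbb A=\{0,\dots,A-1\}$, where $A\ge2$. It then receives a percept $(o_t,r_t)$. Observations and rewards range over finite sets containing $0$ and $1$, and rewards are rational numbers in $[0,1]$. The history $h_t$ lists all actions and percepts before time $t$. We fix a rational discount factor $\gamma\in(0,1)$.

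### 2.1 Environments and Agents

An *environment* $\mu$ maps a history and an action to a distribution over percepts. We assume nothing else about it. A *policy* maps histories to distributions over actions. An *agent* chooses its actions from the history and private random bits. It is *computable* if a probabilistic Turing machine produces each action almost surely in finite time, whatever the percepts. Its running time is unrestricted.

### 2.2 The Learning Objective

The value of a policy is
$$V^\pi(h_t)=(1-\gamma)\,\mathbb E^\pi_\mu\Big[\sum_{j\ge0}\gamma^jr_{t+j}\,\Big|\,h_t\Big]\in[0,1].$$
A policy is *optimal* if it maximizes the value at every history that can occur in $\mu$. The regret of an agent against $\pi$ is
$$R_T(\pi,\mu)=\sum_{t=1}^T\mathbb E\Big[V^\pi(h_t)-(1-\gamma)\sum_{j\ge0}\gamma^jr_{t+j}\Big],$$
where the expectation is over the agent's own interaction with $\mu$. For optimal $\pi$ this is the cumulative value gap used to define asymptotic optimality [12]. For general $\pi$ it is the external deviation regret of [7], up to normalization.

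Suppose that $\pi$ is optimal, and put
$$\operatorname{gap}(h_t,a_t)=V^\pi(h_t)-\mathbb E[(1-\gamma)r_t+\gamma V^\pi(h_{t+1})\mid h_t,a_t]\ge0.$$
Since no agent does better than $\pi$ from $h_{t+1}$ on,
$$R_T(\pi,\mu)\ge\mathbb E\sum_{t\le T}\operatorname{gap}(h_t,a_t).\tag{1}$$

### 2.3 Programs and Their Price

We write programs over an alphabet of $A$ letters, and let $\Pi_k$ be the set of policies with programs of length at most $k$. Only two properties are needed.

- **(P1)** The sets $\Pi_1\subseteq\Pi_2\subseteq\cdots$ are nonempty, and $|\Pi_k|\le A^{k+1}$. Their members can be listed and evaluated effectively, with rational action probabilities.
- **(P2)** If $a(w,h)\in\mathbb A$ is computable in polynomial time, there is a constant $c_0$ such that $a(w,\cdot)\in\Pi_{|w|+c_0}$ for all words $w$ over $\mathbb A$.

Both hold for a standard universal machine if program $p$ is cut off on history $h$ after $2^{|p|+|h|}$ steps, with a default action. Any larger computable cut-off works as well.

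The *price* of length $k$ for a given agent is
$$P(k)=\max\Big\{1,\ \limsup_{T\to\infty}\frac1{\sqrt T}\max_{\pi\in\Pi_k}\sup_\mu R_T(\pi,\mu)\Big\}\in[1,\infty].$$
The *realizable price* $P^\circ(k)\le P(k)$ is defined in the same way, but only over pairs in which $\mu$ is a finite POMDP and $\pi$ is optimal in $\mu$. Both prices are nondecreasing in $k$. Our upper bounds hold for $P$, and our lower bounds hold for $P^\circ$.

## 3 Universal Direct Policy Search

Our algorithm, Universal Direct Policy Search (UDPS), divides its life into *trials*. In each trial it samples a program and follows it. After every step the trial ends with probability $1-\gamma$, a device also used for posterior sampling [20]. The last reward of the trial is credited to every program that could have produced the same actions, by importance weighting as in Exp4 [3].

The sampling probabilities come from polynomial potentials as in [2], with a separate scale for each program length. The potentials shrink slowly, which pays for the variance of the estimates. This is related to the increasing learning rates of [1].

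We need the following notation.

- **Scales.** Scale $l\ge1$ consists of the policies in $\Pi_{k_l}$. If $A\gamma\le1$ then $k_l=2^l$, and otherwise $k_l=l$. We put $\lambda=2$, $4$, or $A\gamma$ according as $A\gamma<1$, $A\gamma=1$, or $A\gamma>1$.
- **Epochs.** Epoch $s\ge0$ has $n=2^s$ trials. Its *candidates* are the pairs $i=(l,\pi_i)$ with $l\le n$ and $\pi_i\in\Pi_{k_l}$.
- **Weights.** Epoch $s$ uses weights $\theta_s(l)>0$ with $\sum_l\theta_s(l)\le1$. Put $b_{s,l}=\lambda^l$ if $A\gamma<1$, and $b_{s,l}=\lambda^l/\theta_s(l)$ otherwise.
- **Exponents and masses.** For a candidate $i$ of scale $l$, write $b_i=b_{s,l}$. If $A\gamma\le1$, put
$$q_i=k_l+1,\qquad M_i=\frac{q_i+1}{b_i(2A)^{k_l}}.$$
If $A\gamma>1$, fix an integer $q$ with $\rho=\gamma A^{1-1/q}>1$, let $C_1=2\rho^2/(\gamma(\rho-1))$, and put
$$q_i=q,\qquad M_i=C_1(q+1)\,\theta_s(l)A^{-l}.$$
- **Potentials.** For $x<b_i\sqrt n$, let $\varphi_i(x)=\sqrt n\,M_i\big(1-x/(b_i\sqrt n)\big)^{-q_i}$.
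- **Paths.** The path $\zeta$ of a trial is its sequence of actions and percepts. By $\pi_i(\zeta)$ we denote the product of the probabilities that $\pi_i$ gives to these actions, each given the full preceding history.

**Algorithm 1.** Universal Direct Policy Search (UDPS)

```
for s = 0, 1, 2, ... do
    n ← 2^s;  L_i ← 0 for all candidates i;
    for j = 1, ..., n do
        f_j ← 2 − (j − 1)/n;
        find ν with f_j · Σ_i φ_i'(−L_i − ν) = 1;
        p_i ← f_j · φ_i'(−L_i − ν) for all i;
        draw I from p and follow π_I,
            stopping after each step with probability 1 − γ;
        let ζ be the path and Y the last reward;
        ℓ_i ← (1 − Y) · π_i(ζ) / Σ_i' p_i' π_i'(ζ) for all i;
        L_i ← L_i + ℓ_i for all i;
    end
end
```

On the interval $\nu>\max_i(-L_i-b_i\sqrt n)$, the sum defining $\nu$ decreases strictly from $\infty$ to $0$. So $\nu$ is unique and can be approximated effectively, and all $p_i$ are positive. Hence UDPS is computable whenever its weights are.

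It remains to choose the weights. Fix a universal oracle machine whose domain is prefix-free for every oracle. Let $K'(l)$ be the length in bits of a shortest program for $l$ when the oracle is the halting problem. Let $\mathcal H_s$ be the part of the halting problem enumerated within $s$ steps. The *standard weights* are
$$\theta_s(l)=\frac1{2l(l+1)}+\frac12\sum_p2^{-|p|},$$
where $p$ runs over the programs of length at most $s$ that output $l$ within $s$ steps with oracle $\mathcal H_s$.

These weights are computable and sum to at most one. A shortest program for $l$ asks only finitely many oracle questions, and $\mathcal H_s$ eventually answers them correctly. Therefore
$$\liminf_{s\to\infty}\theta_s(l)\ge2^{-K'(l)-1}.\tag{2}$$
The link between lower limits of computable weights and $K'$ is due to Muchnik; see [4].

## 4 Formal Optimality

Define
$$P^*(k)=\begin{cases}k&\text{if }A\gamma<1,\\ k^2\,2^{K'(\lceil\log_2k\rceil)}&\text{if }A\gamma=1,\\ (A\gamma)^k\,2^{K'(k)}&\text{if }A\gamma>1.\end{cases}$$

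**Theorem 1.** *UDPS with the standard weights is computable and has price $P(k)=O(P^*(k))$. Every computable agent has realizable price $P^\circ(k)=\Omega(P^*(k))$. Thus for every computable agent $\mathcal A$ there is a constant $c_{\mathcal A}$ such that*
$$P_{\mathrm{UDPS}}(k)\le c_{\mathcal A}\,P^\circ_{\mathcal A}(k)\le c_{\mathcal A}\,P_{\mathcal A}(k)\qquad\text{for all }k.$$

**Theorem 2.** *Let $1\le B_1\le B_2\le\cdots$ be real numbers. The following are equivalent, where agents need not be computable.*

1. *Some agent has $R_T(\pi,\mu)=O(B_k\sqrt T)$, uniformly over all $k$, $\pi\in\Pi_k$, $\mu$ and $T$.*
2. *Some agent has $P^\circ(k)=O(B_k)$.*
3. *The sequence satisfies the Kraft condition*
$$\begin{cases}\sup_k\,k/B_k<\infty&\text{if }A\gamma<1,\\ \sum_k k/B_k<\infty&\text{if }A\gamma=1,\\ \sum_k(A\gamma)^k/B_k<\infty&\text{if }A\gamma>1.\end{cases}$$

In Sections 4.1 to 4.3, $C$ and $c$ denote positive constants that depend only on $A$ and $\gamma$.

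### 4.1 The Regret of UDPS

Fix $\mu$ and $\pi$. Let $h^{(j)}$ be the history at the start of trial $j$, let $Y_j$ be the last reward of that trial, and put $X_j=V^\pi(h^{(j)})-Y_j$.

**Lemma 1.** *With trials numbered from the beginning of the run,*
$$(1-\gamma)R_T(\pi,\mu)\le\mathbb E\sum_{j\le\lceil(1-\gamma)T\rceil}X_j+\sqrt T+3.$$

*Proof.* In $R_T$, the reward $r_t$ with $t\le T$ has coefficient $-(1-\gamma^t)$, and later rewards have negative coefficients. Shifting the values by one step costs at most $1$. Hence
$$R_T\le\mathbb E\sum_{t\le T}\big(V^\pi(h_{t+1})-r_t\big)+\frac1{1-\gamma}.$$
The coin that ends a trial after step $t$ is independent of $h_{t+1}$. Let $N$ be the number of trials completed by time $T$. Then $1-\gamma$ times the expectation above equals
$$\mathbb E\sum_{j\le N}\big(V^\pi(h^{(j+1)})-Y_j\big)\le1+\mathbb E\sum_{j\le N}X_j.$$
Finally $|X_j|\le1$, and $N$ is binomial, so $\mathbb E|N-\lceil(1-\gamma)T\rceil|\le\sqrt T+1$. ∎

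For a nonnegative vector $\eta$ indexed by candidates, let $\operatorname{top}_N(\eta)$ be the sum of its $N$ largest entries, or of all entries if there are fewer. Define
$$\|\eta\|=\sum_{d\ge1}(1-\gamma)\gamma^{d-1}\operatorname{top}_{A^d}(\eta).$$
This function is monotone, subadditive, and at most $\sum_i\eta_i$.

**Lemma 2.** *In a trial starting at $h$ we have $\sum_ip_i\ell_i=1-Y$. Given everything before the trial,*
$$\mathbb E\,\ell_i=1-V^{\pi_i}(h),\qquad\mathbb E\sum_i\eta_ip_i\ell_i^2\le\|\eta\|.$$

*Proof.* The first identity is immediate. The trial has length $d$ with probability $(1-\gamma)\gamma^{d-1}$. Given $d$, the path $\zeta$ has probability $\mu(\zeta)p(\zeta)$. Here $\mu(\zeta)$ is the product of the percept probabilities, and $p(\zeta)=\sum_ip_i\pi_i(\zeta)$. This gives the mean of $\ell_i$.

Next, $\sum_i\eta_ip_i\ell_i^2\le\max_i\eta_i\pi_i(\zeta)/p(\zeta)$. Given $d$, its expectation is therefore at most $\sum_\zeta\mu(\zeta)\max_i\eta_i\pi_i(\zeta)$.

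Draw in advance an independent percept for every history and action. Then $\mu(\zeta)$ is the probability that $\zeta$ is consistent with this draw. Exactly $A^d$ paths of length $d$ are consistent with a given draw, and each $\pi_i$ is a probability distribution on them. Assign each such path to an index attaining the maximum. At most $A^d$ indices are used, and index $i$ contributes at most $\eta_i$. So the sum is at most $\operatorname{top}_{A^d}(\eta)$. ∎

**Lemma 3.** *We have $\sum_iM_i\le C$. For any numbers $y_i>0$, the vector $\eta_i=(q_i+1)y_i/b_i$ satisfies*
$$\|\eta\|\le C+\sum_iM_iy_i^{q_i}.$$

*Proof.* First let $A\gamma\le1$. For $i$ of scale $l$ we have $q_i+1\le2k_l\le2b_i$. Hence $\sum_iM_i\le\sum_l2A\,2^{-k_l}\le2A$.

If $y_i\ge2A$, then $\eta_i\le M_iy_i^{q_i}$. Otherwise $\eta_i\le\bar\eta_i:=4Ak_l/b_i$. So it suffices to bound $\|\bar\eta\|$.

- If $A\gamma<1$, then $\bar\eta_i=4A$ and $\sum_d\gamma^dA^d$ converges.
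- If $A\gamma=1$, the indicator vector of scale $l$ has norm at most $A(k_l+1)+1\le2Ak_l$. Thus $\|\bar\eta\|\le8A^2\sum_lk_l^2/b_{s,l}\le8A^2$.

Now let $A\gamma>1$. Then $\sum_iM_i\le AC_1(q+1)$. Let $y^{(l)}$ and $\eta^{(l)}$ be the restrictions to scale $l$. Hölder's inequality gives
$$\operatorname{top}_{A^d}(y^{(l)})\le\min\{A^d,A^{l+1}\}^{1-1/q}\,\|y^{(l)}\|_q.$$
Summing the two geometric series yields $\|y^{(l)}\|\le C_1\rho^l\|y^{(l)}\|_q$. Since $\rho^l/b_{s,l}=\theta_s(l)A^{-l/q}$ and $x^{1/q}\le1+x$,
$$\|\eta^{(l)}\|\le C_1(q+1)\,\theta_s(l)\Big(1+A^{-l}\sum_{i\text{ of scale }l}y_i^q\Big).$$
Summing over $l$ proves the claim. ∎

**Proposition 1.** *For any weights, any environment, and any $\pi\in\Pi_{k_l}$, UDPS satisfies*
$$R_T(\pi,\mu)\le C\sum_{0\le s\le\log_2T}2^{s/2}\,b_{s,l}.$$

*Proof.* Fix an epoch and number its trials $1,\dots,n$. By Lemma 1 it suffices to show that $\mathbb E\sum_{j\le j_0}X_j\le Cb_{s,l}\sqrt n$ for every $j_0\le n$. If $l>n$, this holds because $n<l\le C\lambda^l$. Otherwise $i_0=(l,\pi)$ is a candidate.

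With the $L_i$ as they stand before trial $j$, and with $f_{n+1}=1$, put
$$F_j=\min_\nu\Big(\nu+f_j\sum_i\varphi_i(-L_i-\nu)\Big),$$
where $\nu>\max_i(-L_i-b_i\sqrt n)$. By convexity, the minimizer is the $\nu$ used by the algorithm. Taking $\nu=0$ gives $F_1\le C\sqrt n$. The constraint on $\nu$ gives $F_j\ge-L_{i_0}-b_{s,l}\sqrt n$. Also $F_{j+1}\le F_j$, so all $F_j$ are integrable.

In trial $j$ put $x_i=-L_i-\nu$ and $y_i=(1-x_i/(b_i\sqrt n))^{-1}$. With $\eta$ as in Lemma 3, we have $\varphi_i''(x_i)=\varphi_i'(x_i)\eta_i/\sqrt n$. Since $\varphi_i''$ is increasing and $\ell_i\ge0$,
$$\varphi_i(x_i-\ell_i)\le\varphi_i(x_i)-\varphi_i'(x_i)\ell_i+\tfrac12\varphi_i''(x_i)\ell_i^2.$$
We bound $F_{j+1}$ by keeping the old $\nu$. Using $f_{j+1}=f_j-1/n$ and $\sum_ip_i\ell_i=1-Y_j$, we get
$$F_{j+1}\le F_j-(1-Y_j)+\frac1n+\frac1{\sqrt n}\Big(\frac12\sum_i\eta_ip_i\ell_i^2-\sum_iM_iy_i^{q_i}\Big).$$
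By Lemmas 2 and 3, the last bracket has conditional mean at most $C$. Summing over $j\le j_0$, and taking $L_{i_0}$ after trial $j_0$, gives
$$\mathbb E\Big[\sum_{j\le j_0}(1-Y_j)-L_{i_0}\Big]\le(b_{s,l}+C)\sqrt n.$$
By Lemma 2, the left side equals $\mathbb E\sum_{j\le j_0}X_j$. ∎

### 4.2 Test Environments

To bound a *sum* over program lengths, we need a single environment in which the agent pays separately for checking each scale. We give scale $l$ a *band* $D_l$ of positions and a *key length* $m_l$:

| | $D_l$ | $m_l$ |
|---|---|---|
| $A\gamma<1$ | $\{1\}$ | $2^l$ |
| $A\gamma=1$ | $\{2^{l-1}+1,\dots,2^l\}$ | $2^l$ |
| $A\gamma>1$ | $\{l\}$ | $0$ |

Let $d_l=\max D_l$. In all cases $|D_l|\le\min D_l$, the quantity $(A\gamma)^i$ is constant on $D_l$, and
$$m_l+1\le2\lambda^l,\qquad(m_l+1)\,|D_l|\,(A\gamma)^{d_l}\ge c\lambda^l.\tag{3}$$

Put $\Gamma=\sum_{i\ge1}i^2\gamma^i$, which is rational. A *design* consists of a finite nonempty set $\mathcal L$ of scales with disjoint bands, and positive rationals $\delta$ and $G_l$ for $l\in\mathcal L$. We require
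$$G_l\ge\Gamma\delta,\qquad G_{l'}\ge2G_l\quad\text{for }l'>l.$$
Let $d^*=\max_{l\in\mathcal L}d_l$. Put $\varepsilon_i=G_l\gamma^{-i}/|D_l|$ if $i\in D_l$ for some $l\in\mathcal L$, and $\varepsilon_i=0$ otherwise. The *toll* at position $i$ is $c_i=\delta i+\varepsilon_i$. We also require $c_i+16\varepsilon_i\le1/4$ for $i\le d^*$.

For $i\in D_l$ we have $|D_l|\le i$ and $i^2\gamma^i\le\Gamma$. Hence
$$\varepsilon_i\ge G_l\,i/\Gamma\ge\delta i.\tag{4}$$

**The null environment $\mu_0$.** Time is divided into *rounds*. The first action of a round is its *sign action*. The following actions are the letters of a word $w$. Let $z(w)$ be the position of the last nonzero letter of $w$, or $0$ if there is none. The round ends as soon as
$$|w|=\min\{2z(w)+4,\ d^*\}.$$
The observation is $1$ at the end of a round and $0$ otherwise. Rewards are Bernoulli. Their mean is $1/2-c_i$ for a nonzero letter at position $i$, and $1/2$ for all other actions.

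The policy $\pi_0$ that always plays $0$ is optimal in $\mu_0$. A nonzero letter at position $i$ has gap $(1-\gamma)c_i$.

**The alternatives.** Fix $l\in\mathcal L$ and drop the index $l$ from $D,d,m,G$. Call $u\in\mathbb A^d$ *good* if both of the following hold:

- at least a quarter of its letters at positions in $D$ are nonzero;
- no prefix $w$ of $u$ has $|w|=2z(w)+4$.

For uniformly random $u$, the fraction of nonzero letters in $D$ has mean at least $1/2$. So the first condition has probability at least $1/3$. The second fails only if, for some $j\ge0$, the letters $j+1,\dots,2j+4$ are all zero. This has probability at most $\sum_jA^{-j-4}\le1/8$. Thus at least $A^d/5$ words are good.

Fix a good $u$. A *hit* at position $i\in D$ is a step that makes the current word equal to $u_1\cdots u_i$, where $u_i\neq0$. Let $J$ be the sum of $A^{2i}$ over all hits so far. In one round, $J$ grows by less than $H=2A^{2d}$. The *block index* of a round is $\lfloor J/((m+1)H)\rfloor$, evaluated at its start.

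For a key $\kappa\in\{0,1\}^m$, let $\chi_\kappa(n)=(-1)^{\langle\kappa,n\rangle}$, where the inner product uses the last $m$ binary digits of $n$. A round with block index $n$ has sign $\sigma=\chi_\kappa(n)$ if its sign action is $0$, and $\sigma=-\chi_\kappa(n)$ otherwise. The environment $\mu_{u,\kappa}$ agrees with $\mu_0$, except that a hit at position $i$ has mean reward
$$1/2-c_i+16\sigma\varepsilon_i.$$
It is a finite POMDP, since $J$ matters only modulo $2^m(m+1)H$. The idea of refreshing advice only where the learner has looked appears in the bandit lower bound of Chase, Ito and Mehalel [5].

Let $u^\circ$ be $u$ without its trailing zeros, so that completing $u^\circ$ is a hit. A history is *on track* if a round is about to start, or if $\sigma=1$ and the current word is a proper prefix of $u^\circ$. The policy $\pi_{u,\kappa}$ chooses the sign action in $\{0,1\}$ that makes $\sigma=1$. It then spells $u^\circ$ while on track, and plays $0$ when off track. A *slip* is an action taken on track that produces $\sigma=-1$ or a wrong letter.

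**Lemma 4.** *The policy $\pi_{u,\kappa}$ is optimal in $\mu_{u,\kappa}$, and every slip has gap at least $(1-\gamma)^2G$.*

*Proof.* Write $W=V^{\pi_{u,\kappa}}-1/2$, and call mean reward minus $1/2$ the *excess*. Let $e_i$ be the excess at position $i$ when $u^\circ$ is spelled with $\sigma=1$. Before the first hit, $e_i\le0$. From the first hit on, $e_i\ge0$, and (4) gives $e_i\ge14\varepsilon_i$ at hits.

In $S=\sum_i\gamma^ie_i$, the bonuses contribute between $4G$ and $16G$. The tolls subtract at most $\Gamma\delta+\sum_{l'\in\mathcal L,\,l'\le l}G_{l'}\le3G$. Hence $G\le S\le16G$. At the start of any round, $W$ equals $\omega=(1-\gamma)S/(1-\gamma^N)$, where $N$ is the length of a round under the policy. Therefore
$$(1-\gamma)G\le\omega\le16G.$$

Off track, $W=\gamma^j\omega$, where $j$ is the number of zeros needed to end the round. There, no action has positive excess, ends the round sooner, or regains the track within the round. So no action improves on $0$.

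On track, we claim that $W\ge\omega$. Until the first hit has been made, this follows from $W(h_t)=(1-\gamma)e+\gamma W(h_{t+1})$ with excess $e\le0$. Suppose the history is still on track after a hit. Then $|D|>1$, so $\gamma=1/A\le1/2$. The next position $i$ lies in $D$ and exceeds $|D|$, and another hit $i'\ge i$ lies ahead. Thus
$$W\ge14(1-\gamma)\gamma^{i'-i}\varepsilon_{i'}=14(1-\gamma)\varepsilon_i\ge7G\,\frac{2^{|D|+1}}{|D|}\ge28G\ge\omega.$$

A slip has excess at most $0$ and leads to a history with $W\le\omega$. It therefore loses at least $(1-\gamma)\omega$. Every other action on track is equivalent to the policy's own. So the policy satisfies the Bellman optimality equation. ∎

A *test pair* of scale $0$ is a pair $(\pi_0,\mu_0)$ from any design. A test pair of scale $l\ge1$ is a pair $(\pi_{u,\kappa},\mu_{u,\kappa})$ for scale $l$ from any design. For a given agent, define
$$\tilde P(l)=\max\Big\{1,\ \limsup_{T\to\infty}\frac1{\sqrt T}\sup R_T(\pi,\mu)\Big\},$$
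where the supremum is over test pairs of scale at most $l$.

The policy $\pi_{u,\kappa}$ does not depend on the design, because the observations mark the rounds. It is computable in polynomial time from the history and the word $u\kappa$. The length $d_l+m_l\le k_{l+1}$ of this word determines $l$. By (P2) and Lemma 4, there is a constant $l_0$ with
$$\tilde P(l)\le P^\circ(k_{l+l_0})\qquad\text{for all }l.\tag{5}$$

### 4.3 The Kraft Inequality

**Lemma 5.** *Fix any agent and a finite nonempty set $\mathcal L$ of scales with disjoint bands. Let $g_0>\tilde P(0)$ and $g_l>\tilde P(l)$, $l\in\mathcal L$, be rational. Suppose that $g_l\ge\max\{g_0,\lambda^{l/2}\}$, and that $g_{l'}\ge2g_l$ for $l'>l$ in $\mathcal L$. Then*
$$\sum_{l\in\mathcal L}\lambda^l/g_l\le Cg_0.$$

*Proof.* Let $T$ be a large perfect square, and put
$$\Lambda=\frac{41(1+\Gamma)}{(1-\gamma)^2},\qquad\delta=\frac{32g_0}{(1-\gamma)\sqrt T},\qquad G_l=\frac{\Lambda g_l}{\sqrt T}.$$
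For large $T$ this is a design, and every test pair of scale $l\in\mathcal L\cup\{0\}$ has regret below $g_l\sqrt T$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $\mathcal L$ and the $g_l$ fixed. We write $\mathbb P_0$ and $\mathbb E_0$ for the agent's interaction with $\mu_0$.

*Step 1: there are many rounds.* Let $N_i$ count the nonzero letters played at position $i$ up to time $T$, and put $Z=\sum_ic_iN_i$. By (1),
$$\mathbb E_0Z\le\frac{g_0\sqrt T}{1-\gamma}=\frac{\delta T}{32}.\tag{6}$$
So $Z\le\delta T/4$ with probability at least $7/8$.

A round, complete or not, whose last nonzero letter is at position $z$ has at most $2z+5$ steps. It contributes at least $\delta z$ to $Z$. Hence $Z\le\delta T/4$ implies that at least $T/10-1$ rounds are completed.

*Step 2: few hits reveal little.* Fix $l\in\mathcal L$ and a good $u$, and drop the index $l$ as before. Let $I_t$ be the sum of $1024\,\varepsilon_i^2$ over all hits up to time $t$. On $D$, $\varepsilon_i^2$ is proportional to $A^{2i}$. So $I_t=\alpha J_t$, where $J_t$ is the counter after step $t$ and $\alpha=O(1/T)$.

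Put $I^*=(m+1)/100$. Let $\tau$ be the first time with $I_t\ge I^*$, capped at $T$. Then $I_\tau\le I^*+o(1)$.

Let $Q_\kappa$ be the likelihood ratio of $\mu_{u,\kappa}$ to $\mu_0$ for the interaction up to time $\tau$. A hit at position $i$ with reward $r$ contributes the factor
$$1+16\sigma\varepsilon_i\,\frac{r-p}{p(1-p)},\qquad p=\tfrac12-c_i.$$
For two keys with signs $\sigma$ and $\sigma'$, the product of their factors has conditional mean $1+\sigma\sigma'v_i$ under $\mathbb P_0$, where $v_i=1024\,\varepsilon_i^2/(1-4c_i^2)$. Dividing by these conditional means gives a nonnegative martingale of mean one. Since $c_i=o(1)$, it follows that
$$\mathbb E_0[Q_\kappa Q_{\kappa'}]\le\exp\Big(\alpha\sup\sum_{\text{hits up to }\tau}\sigma\sigma'A^{2i}+o(1)\Big),$$
where the supremum is over all histories.

For $\kappa=\kappa'$, the exponent is at most $I^*+o(1)$.

For $\kappa\ne\kappa'$, we have $\sigma\sigma'=\chi_{\kappa\oplus\kappa'}(n)$ throughout block $n$, whatever the agent does. This character sums to zero over any $2^m$ consecutive integers. The hits in each completed block have total weight within $H$ of $(m+1)H$, and there are at most $J_\tau/((m+1)H)$ completed blocks. The last block has weight at most $(m+2)H$. Therefore
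$$\sum_{\text{hits up to }\tau}\sigma\sigma'A^{2i}\le2^m(m+1)H+\frac{J_\tau}{m+1}+(m+2)H.$$
So in this case the exponent is at most $1/100+o(1)$.

The average $\bar Q$ of $Q_\kappa$ over all keys thus satisfies
$$\mathbb E_0(\bar Q-1)^2\le2^{-m}\big(e^{(m+1)/100}-1\big)+\big(e^{1/100}-1\big)+o(1)<0.04.$$
By the Cauchy–Schwarz inequality, the uniform mixture of the alternatives is within total variation distance $0.1$ of $\mathbb P_0$, for the interaction up to time $\tau$.

*Step 3: every good word must be examined.* We claim that $\mathbb P_0(I_T\ge I^*)>1/4$. Suppose not. Then the event
$$E=\{I_T<I^*,\ Z\le\delta T/4\}$$
has $\mathbb P_0(E)\ge5/8$. It is determined by the interaction up to time $\tau$. By Step 2, it has probability at least $1/2$ in some $\mu_{u,\kappa}$.

On $E$, (3) and (4) bound the number of hits by
$$\frac{I^*\Gamma^2}{1024\,G^2}\le\frac{(m+1)T}{102400\,g_l^2}\le\frac T{40}.$$
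Every completed round without a hit contains a slip. By Step 1, there are at least $T/20$ slips on $E$. Lemma 4 and (1) now give
$$R_T(\pi_{u,\kappa},\mu_{u,\kappa})\ge\frac T{40}(1-\gamma)^2G>g_l\sqrt T,$$
a contradiction. Hence $\mathbb E_0I_T\ge(m+1)/400$ for every good $u$. There are finitely many pairs $(l,u)$, so one large $T$ serves for all of them.

*Step 4: the tolls add up.* A nonzero letter at position $i$ is a hit for at most $A^{d-i}$ words $u$. Summing over the good words gives
$$\frac{m+1}{2000}\le1024\sum_{i\in D}A^{-i}\varepsilon_i^2\,\mathbb E_0N_i=\frac{1024\,G}{|D|(A\gamma)^d}\sum_{i\in D}\varepsilon_i\,\mathbb E_0N_i.$$
By (3), the band $D_l$ therefore contributes at least $c\lambda^l\sqrt T/g_l$ to $\mathbb E_0Z$. The bands are disjoint, so the lemma follows from (6). ∎

**Proposition 2.** *For every agent, $\sup_l\lambda^l/\tilde P(l)<\infty$. If $A\gamma\ge1$, then also $\sum_l\lambda^l/\tilde P(l)<\infty$.*

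*Proof.* Since $\tilde P$ is nondecreasing, we may assume that it is finite everywhere. Choose an integer $g_0>\tilde P(0)$ and put $g_l=\lceil\tilde P(l)+\lambda^{l/2}+g_0\rceil$ for $l\ge1$. Lemma 5 with $\mathcal L=\{l\}$ gives $g_l\ge\lambda^l/(Cg_0)$. Hence $g_l\le2\tilde P(l)$ for large $l$, and the first claim follows.

If $A\gamma\ge1$, all bands are disjoint. Group the scales by the value of $\lfloor\log_2g_l\rfloor$. Each nonempty group is a finite interval. Its sum of $\lambda^l/g_l$ is at most $2\lambda/(\lambda-1)$ times its last term.

The last scales of the groups with even $\lfloor\log_2g_l\rfloor$ satisfy the doubling condition of Lemma 5, and so do those of the odd groups. Applying the lemma to their finite subsets gives $\sum_l\lambda^l/g_l<\infty$. ∎

### 4.4 Proofs of the Theorems

*Proof of Theorem 2.* Since $B_k$ is nondecreasing, grouping $k$ into dyadic intervals when $A\gamma\le1$ shows that condition 3 is equivalent to
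$$\sup_l\frac{\lambda^l}{B_{k_l}}<\infty\quad(A\gamma<1),\qquad\qquad\sum_l\frac{\lambda^l}{B_{k_l}}<\infty\quad(A\gamma\ge1).\tag{7}$$
Condition 1 clearly implies condition 2. Condition 2 implies (7), by (5) and Proposition 2.

Now assume (7). Given $k$, let $l$ be the first scale with $k_l\ge k$, and put $k_0=1$.

- If $A\gamma<1$, Proposition 1 gives regret $O(2^l\sqrt T)=O(k\sqrt T)=O(B_k\sqrt T)$.
- If $A\gamma\ge1$, run UDPS with weights proportional to $\lambda^l/B_{k_{l-1}}$ in every epoch. These are summable by (7). Proposition 1 gives regret $O(B_{k_{l-1}}\sqrt T)=O(B_k\sqrt T)$. ∎

*Proof of Theorem 1.* Proposition 1 gives $P(k_l)\le C\limsup_sb_{s,l}$. Together with (2) and the monotonicity of $P$, this is the upper bound. For $A\gamma<1$, the lower bound follows from Proposition 2 and (5).

Let $A\gamma\ge1$. We use Levin's coding theorem [16], relativized to the halting problem. It states that if $f:\mathbb N\to[0,\infty)$ is summable and lower semicomputable with a halting oracle, then $f(l)=O(2^{-K'(l)})$.

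Fix a computable agent. Test pairs are described by finitely many rationals subject to decidable conditions, so they can be enumerated. For each of them $R_T$ is computable, by truncating the discounted sums. Hence
$$a_N(l)=\max\Big\{1,\ \sup_{T\ge N}\frac1{\sqrt T}\sup R_T(\pi,\mu)\Big\},$$
with the inner supremum over test pairs of scale at most $l$, is lower semicomputable uniformly in $N$ and $l$. Its reciprocal lies in $[0,1]$ and is upper semicomputable, so it is computable with a halting oracle. Consequently
$$f(l)=\frac{\lambda^l}{\tilde P(l)}=\sup_N\frac{\lambda^l}{a_N(l)}$$
is lower semicomputable with that oracle. It is summable by Proposition 2. The coding theorem and (5) give
$$P^\circ(k_{l+l_0})=\Omega\big(\lambda^l2^{K'(l)}\big).$$
Finally, $|K'(l+1)-K'(l)|$ is bounded, and $P^\circ$ is nondecreasing and at least $1$. So $P^\circ(k)=\Omega(P^*(k))$. ∎

## 5 Discussion

The function $P^*$ does not depend on the programming language, as long as (P1) and (P2) hold. In this sense Theorem 1 is an invariance theorem. It also shows that assuming a computable optimal policy in a finite POMDP, as suggested in [8], lowers the best attainable price by at most a constant factor.

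For $A\gamma\ge1$, two features of Theorem 1 cannot be removed.

*Competitors must be restricted.* For any agent, $f(l)=\lambda^l/P(k_l)$ is summable. Choose positive weights $\theta$ of total mass one with $f(l-1)/\theta(l)\to0$. By Proposition 1, UDPS with these weights has price $o(P(k))$. So no agent is optimal among all agents. The possible gain is modest, since $2^{K'(l)}=O(l^2)$: the standard UDPS is within a factor $O(k^2)$ of every agent, AIXI included.

*The upper limit in $T$ cannot be replaced by a supremum.* Suppose we define the price with a supremum. By continuity, it suffices to consider environments with rational probabilities that become constant after a finite time. The price of a computable agent is then lower semicomputable. So $f$ is upper semicomputable and tends to zero, and we can compute $l_1<l_2<\cdots$ with $f(l_j)<4^{-j}$. UDPS with computable weights $\theta(l_j)\ge2^{-j-1}$ beats the given agent at scale $l_j$ by a factor of order $2^j$.

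The optimality concerns interactions with the environment, and says nothing about computation time. It is a worst-case statement over environments and over programs of a given length. Like asymptotic optimality, it compares values along the agent's own history, and so it does not protect against traps. It does bound actual reward when recovery is possible. If $V^\pi(h)\ge v$ at all reachable histories, the expected total reward is at least $vT-R_T(\pi,\mu)-1/(1-\gamma)$.

## 6 An Example

Take two actions, so that $k$ counts bits. The middle column below follows from Proposition 2 and (5), and applies to every agent. The last column follows from Proposition 1 with $\theta_s(l)\ge1/(2l(l+1))$, and holds for all $T$.

| $\gamma$ | Price of any agent | Regret of UDPS |
|---|---|---|
| $0.4$ | $\Omega(k)$ | $O(k\sqrt T)$ |
| $0.5$ | $\omega(k^2)$ | $O(k^2\log^2(k+1)\sqrt T)$ |
| $0.9$ | $\omega(1.8^k)$ | $O(k^2\,1.8^k\sqrt T)$ |

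For $\gamma=0.9$, Theorem 2 says that the price $1.8^k\,k\log^2(k+1)$ is attainable and that $1.8^k\,k\log(k+1)$ is not. The base $1.8$ has a simple source. A program of $k$ bits can hide a reward behind any of $2^k$ action sequences, but discounting reduces the worth of that reward by $0.9^k$.

## 7 Conclusion

We have determined the price of universality in discounted RL, for every finite action set and every rational discount factor. A Kraft condition describes exactly what agents can attain, with a transition from linear to exponential cost at $A\gamma=1$. Among computable agents there is a best one up to a constant factor, and it can be taken to be a direct search over programs that neither models its environment nor plans.
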